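\documentclass[onecolumn,notitlepage,11pt,tightenlines,nofootinbib]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{E}

\begin{document}

\title{\Large Arbitrarily Slow Convergence to the Classical Capacity\\ of Quantum Channels with Finite-Dimensional Output}
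\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an image-additive quantum channel with finite-dimensional output, the logarithm of the optimal code size differs from $n$ times the capacity by $O(\sqrt n)$, however large the input system is. We show that general quantum channels obey no such law, with $\sqrt n$ or with any other sublinear term. There is a fixed dimension $d$ with the following property. For every $f(n)=o(n)$, some memoryless channel with $d$-dimensional output and separable, infinite-dimensional input transmits at most $nC-f(n)$ nats in $n$ uses, for every fixed error probability and all large $n$. The channel can be chosen antidegradable. For finite-dimensional inputs we prove a non-asymptotic version: no function of the output dimension bounds the blocklength needed to reach a given fraction of the capacity. The channels are built from graphs of large girth, and entangled codewords attain their capacity only at blocklengths that can accommodate the cycles of the graph. Whether one fixed channel with finite-dimensional input can violate the $\sqrt n$ law is left open.
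\end{abstract}

\maketitle

\section{Introduction}

Let $M^*(\cW^n,\eps)$ be the largest number of messages that can be sent over $n$ uses of a quantum channel $\cW$ with average error probability at most $\eps\in(0,1)$. The coding theorem of Holevo~\cite{holevo98} and Schumacher-Westmoreland~\cite{schumacher97} identifies the classical capacity with the regularized Holevo information,
\begin{align}
 C(\cW)=\lim_{n\to\infty}\frac1n\,\chi(\cW^n). \label{eq:capacity}
\end{align}
The limit is needed because entangled inputs can increase the Holevo information, as Hastings showed~\cite{hastings09}. Cheng-Tomamichel~\cite{cheng26} and Beigi-Tomamichel~\cite{beigi26} recently proved the strong converse for all finite-dimensional channels, so that
\begin{align}
 \log M^*(\cW^n,\eps)=n\,C(\cW)+o(n)\qquad\textrm{for all }\eps\in(0,1). \label{eq:first}
\end{align}
How much the capacity says about codes of finite length depends on the size of this remainder.

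For discrete classical channels the remainder was determined by Strassen~\cite{strassen62}, with later refinements by Hayashi~\cite{hayashi09} and Polyanskiy \emph{et al.}~\cite{polyanskiy10}. Tomamichel and Tan~\cite{tt15} established the quantum analogue,
\begin{align}
 \log M^*(\cW^n,\eps)=n\,\chi(\cW)+\sqrt{n\,V_\eps(\cW)}\,\Phi^{-1}(\eps)+o(\sqrt n), \label{eq:tt}
\end{align}
for image-additive channels, and for arbitrary channels when the codewords are separable. Here $\Phi$ is the standard normal distribution function, and the dispersion $V_\eps(\cW)$ is determined by the geometry of the channel image. Their theorem assumes that the \emph{output} is finite-dimensional and places no restriction on the input system.

Every extension known to us confirms the scale $\sqrt n$. Wilde-Winter-Yang~\cite{wilde14} obtained an $O(\sqrt n)$ remainder for entanglement-breaking and Hadamard channels. Song and Fang~\cite{song26} proved~\eqref{eq:tt} for these and further classes of finite-dimensional channels, which answered a question raised in~\cite{tt15}, and their criterion has since been applied to low-noise channels~\cite{lownoise26}. All of these channels have additive Holevo information.

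Much less is known about the remainder without additivity. Collins and Youn~\cite{collins22} bounded the minimum output entropy of all tensor powers of certain channels built from free groups. Wang~\cite{wang26} constructed finite-dimensional channels with unbounded gaps between one and two uses. Das~\cite{das26} gave channels with $\chi(\cW^n)<nC(\cW)$ for every $n$, but the gap guaranteed there is exponentially small in $n$. For the quantum capacity, Cubitt \emph{et al.}~\cite{cubitt15} showed that superadditivity can be postponed arbitrarily by letting the dimensions of the channel grow. None of these results excludes an $O(\sqrt n)$ remainder in~\eqref{eq:first}.

In this work we ask what survives of~\eqref{eq:tt} if one keeps the standing assumption of~\cite{tt15}, a finite-dimensional output, and drops image-additivity. We find that nothing beyond~\eqref{eq:first} survives: the remainder can exceed any prescribed sublinear function.

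\subsection{Main Contributions}

The formal statements are given in Section~\ref{sec:results}. Our contributions are as follows.

\begin{enumerate}
\item There is a fixed $d$ such that, for every $f(n)=o(n)$, some channel with $d$-dimensional output and separable, infinite-dimensional input satisfies
\begin{align}
 \log M^*(\cW^n,\eps)\le n\,C(\cW)-f(n)
\end{align}
for every $\eps\in(0,1)$ and all large $n$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). To our knowledge, these are the first memoryless channels with finite-dimensional output for which the $\sqrt n$ law is shown to fail.

\item For channels with finite-dimensional input, we show that all but a prescribed fraction of the capacity can remain out of reach up to an arbitrarily large blocklength, while the output dimension stays fixed (Theorem~\ref{th:finite}). This statement concerns a sequence of channels. We do not decide whether a single finite-dimensional channel can violate the $\sqrt n$ law.

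\item We introduce two tools. The first delays superadditivity by placing conjugate channels on the edges of a graph of large girth. The second is a penalty argument that turns delayed superadditivity into slow convergence for one channel. It works without evaluating any regularized capacity.
\end{enumerate}

Several ingredients come from earlier work. Feeding a maximally entangled state into a pair of conjugate channels is the idea of Hayden-Winter~\cite{hayden08} and Hastings~\cite{hastings09}. The use of Haagerup's inequality~\cite{haagerup79} to bound output entropies is due to Collins~\cite{collins18} and, for tensor powers, to Collins-Youn~\cite{collins22}. We need a version in which the \emph{same} random matrices act on several tensor factors, and we prove it by a moment comparison in the manner of~\cite{ht99,buchholz01,pisier14}. The passage from output entropy to Holevo information follows Shor~\cite{shor04} and Fukuda-Wolf~\cite{fukuda07}. Our converse bound adapts the blowing-up argument of Beigi-Tomamichel~\cite{beigi26}.

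\section{Preliminaries}

Logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert-Schmidt norm, and $\pi_r$ for the maximally mixed state on $\mathbb C^r$.

\subsection{Codes for Quantum Channels}

A \emph{channel} $\cW$ with output dimension $d$ is a completely positive trace-preserving map from the trace-class operators on a separable Hilbert space to the $d\times d$ matrices. We call it \emph{finite} if its input is also finite-dimensional, and we write $\cW^n$ for its $n$-th tensor power.

A channel is \emph{$K$-extendible} if there is a channel with $K$ output systems each of whose $K$ marginals equals $\cW$. This property is preserved by tensor products and by processing the output. A $2$-extendible channel is antidegradable and has no quantum capacity.

A \emph{code} of size $M$ for $\cW^n$ consists of input states $\rho_1,\dots,\rho_M$, which may be entangled across the $n$ uses, and a measurement $\{Q_m\}_{m=1}^M$ on the output. We denote by $M^*(\cW^n,\eps)$ the largest size of a code with
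\begin{align}
 \frac1M\sum_{m=1}^M\tr\big(Q_m\cW^n(\rho_m)\big)\ge1-\eps .
\end{align}

\subsection{Information Quantities}

Let $H$ be the von Neumann entropy and $D(\cdot\|\cdot)$ the relative entropy. The Holevo information $\chi(\cW)$ is the supremum of $H(\sum_xp_x\omega_x)-\sum_xp_xH(\omega_x)$ over finite ensembles of output states, and $C(\cW)$ is given by~\eqref{eq:capacity}. The \emph{negentropy} of a state $\omega$ on $\mathbb C^r$ is
\begin{align}
 N(\omega):=D(\omega\|\pi_r)=\log r-H(\omega).
\end{align}
It is continuous, strictly convex, unitarily invariant and additive on product states. Comparison with the R\'enyi entropy of order two and the Araki-Lieb inequality give, respectively,
\begin{align}
 N(\omega)&\le\log\big(r\tr\omega^2\big), \label{eq:purity}\\
 N(\omega_{XY})&\le N(\omega_X)+2\log\dim Y. \label{eq:discard}
\end{align}

Let $\fF$ be a countable family of finite channels with a common output dimension $d$. We set
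\begin{align}
 F_n(\fF):=\sup_{\cV_1,\dots,\cV_n\in\fF}\ \max_\rho\,N\big((\cV_1\otimes\dots\otimes\cV_n)(\rho)\big),
 \qquad F(\fF):=\sup_n\frac1nF_n(\fF).
\end{align}
The sequence $F_n$ is superadditive, so the last supremum is also a limit.

\begin{definition}
The \emph{covariant sum} $\cW_{\fF}$ is the following channel. Its input space has one direct summand for each pair $(\cV,U)$, where $\cV\in\fF$ and $U$ is one of the $d^2$ Weyl unitaries on $\mathbb C^d$. This summand is a copy of the input space of $\cV$. The channel measures the summand, applies $\cV$, and conjugates the result by $U$.
\end{definition}

The covariant sum is finite if $\fF$ is a finite family. It is $K$-extendible if all members of $\fF$ are.

\begin{lemma}\label{lm:sum}
We have $\chi(\cW_{\fF}^n)=\sup_\rho N(\cW_{\fF}^n(\rho))=F_n(\fF)$ for all $n$. Hence $C(\cW_{\fF})=F(\fF)$.
\end{lemma}

\begin{proof}
Every output of $\cW_{\fF}^n$ is a countable mixture of unitary conjugates of states of the form $(\cV_1\otimes\dots\otimes\cV_n)(\rho)$. Its negentropy is therefore at most $F_n(\fF)$. The Holevo information of an ensemble is at most its average negentropy. Conversely, the $d^{2n}$ Weyl conjugates of a state $\omega$ of this form are outputs of $\cW_{\fF}^n$. They average to the maximally mixed state, so their uniform ensemble has Holevo information $N(\omega)$.
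\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Arbitrarily Slow Convergence}

\begin{theorem}\label{th:main}
For every $\eta\in(0,1)$ and $K\in\mathbb N$ there is a dimension $d$ such that the following holds. Let $\{\delta_n\}_{n=1}^\infty$ be any sequence in $[0,1-\eta]$ that tends to zero. Then there is a $K$-extendible channel $\cW$, with separable input space, output dimension $d$ and capacity $C(\cW)\ge1$, such that
\begin{align}
 \chi(\cW^n)&\le(1-\delta_n)\,n\,C(\cW) &&\textrm{for all }n\ge1, \label{eq:main1}\\
 \log M^*(\cW^n,\eps)&\le(1-\delta_n)\,n\,C(\cW)+\kappa\sqrt n\log^2n &&\textrm{for all }n\ge2,\ \eps\in(0,1). \label{eq:main2}
\end{align}
The constant $\kappa$ depends only on $d$ and $\eps$.
\end{theorem}

The dimension $d$ is chosen before the sequence $\{\delta_n\}$. Taking $\eta=\frac12$, $K=2$ and $\delta_n=\min\{\frac12,(|f(n)|+n^{2/3})/n\}$, we obtain the following.

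\begin{corollary}\label{cor:main}
There is a dimension $d$ such that for every $f(n)=o(n)$ there is an antidegradable channel $\cW$, with separable input space and output dimension $d$, that satisfies
\begin{align}
 \log M^*(\cW^n,\eps)\le n\,C(\cW)-f(n)
\end{align}
for every $\eps\in(0,1)$ and all sufficiently large $n$.
\end{corollary}

\begin{remark}
The corollary is optimal in that the shortfall is always $o(n)$. Indeed, the coding theorem~\cite{holevo98,schumacher97}, applied to finite ensembles on blocks of uses, achieves every rate below $C(\cW)$. Together with~\eqref{eq:main2}, this also shows that our channels satisfy the strong converse~\eqref{eq:first}.
\end{remark}

\begin{remark}\label{rk:image}
The slow convergence is invisible in the channel image. For fixed $\eta$ and $K$, the channels in Theorem~\ref{th:main} can be chosen so that their images all have the same closure, a ball $\{\omega: N(\omega)\le\textrm{const}\}$ (see Section~\ref{sec:together}). With separable codewords they then all obey the same expansion~\eqref{eq:tt}.
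\end{remark}

\begin{remark}\label{rk:necessary}
Theorem~\ref{th:main} would be false if we required finite channels. The functions $\cW\mapsto\frac1n\chi(\cW^n)$ are equicontinuous on the compact set of channels of given finite dimensions~\cite{leung09}, so they converge uniformly. Let $e_n(r)$ be the largest value of $C(\cW)-\frac1n\chi(\cW^n)$ among channels with both dimensions at most $r$. If $r_n\to\infty$ slowly enough, then $e_n(r_n)\to0$. This one sequence eventually bounds the gap of every finite channel.
\end{remark}

\paragraph*{Summary of the Construction:}
The main step is to find families of channels that have a large regularized negentropy but a small negentropy on all short blocks.

\begin{proposition}\label{pr:delay}
For every $\eta\in(0,1)$ and $K\in\mathbb N$ there are a dimension $d_1$, numbers $b\ge1$ and $c$ with $b+\log2\le\eta c$, and finite families $\fV_1,\fV_2,\dots$ of finite $K$-extendible channels with output dimension $d_1$, such that
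\begin{align}
 F(\fV_j)\ge c\quad\textrm{for all }j,
 \qquad\textrm{and}\qquad
 F_n\Big(\bigcup_{j\ge n}\fV_j\Big)\le nb\quad\textrm{for all }n. \label{eq:delay}
\end{align}
\end{proposition}

The members of $\fV_j$ are the vertices of a $\Delta$-regular graph of girth larger than $j$. Each edge carries a random channel at one end and its complex conjugate at the other, and each vertex applies the $\Delta$ channels incident to it. The sender gains from entanglement on an edge if she uses both of its ends. If she uses every vertex once, she gains on $\Delta/2$ edges per use. A short block sees only a forest, which offers at most one such edge per use. The details are in Section~\ref{sec:delay}.

It is not enough to take the union of these families, since finitely many of them might already attain its capacity. We therefore charge a small entropy penalty for each family, with penalties that decrease to zero along the sequence. In Section~\ref{sec:slow} we choose them so that any nearly optimal input must use families far out in the sequence, which pay off only on very long blocks.

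\paragraph*{Summary of the Coding Converse:}
To pass from~\eqref{eq:main1} to~\eqref{eq:main2} we need a converse at blocklength $n$ that does not depend on the input dimension.

\begin{proposition}\label{pr:converse}
For every $d$ and $\eps\in(0,1)$ there is a constant $\kappa$ such that every countable family $\fF$ of finite channels with output dimension $d$ satisfies
\begin{align}
 \log M^*(\cW_{\fF}^n,\eps)\le F_n(\fF)+\kappa\sqrt n\log^2n\qquad\textrm{for all }n\ge2.
\end{align}
\end{proposition}

\subsection{Channels with Finite-Dimensional Input}

For finite channels, the same construction shows that the output dimension does not control the speed of convergence.

\begin{theorem}\label{th:finite}
Let $\eta$, $K$, $d$ and $\kappa$ be as in Theorem~\ref{th:main}. For every $n_0$ there is a finite $K$-extendible channel $\cW$ with output dimension $d$ and $C(\cW)\ge1$ such that $\chi(\cW^n)\le\eta\,n\,C(\cW)$ for all $n\le n_0$, and
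\begin{align}
 \log M^*(\cW^n,\eps)\le\eta\,n\,C(\cW)+\kappa\sqrt n\log^2n\qquad\textrm{for all }2\le n\le n_0,\ \eps\in(0,1).
\end{align}
The input dimension of $\cW$ depends on $n_0$.
\end{theorem}

It remains open whether some fixed finite channel has a remainder of larger order than $\sqrt n$. We can show that the two most natural extensions of~\eqref{eq:tt} to finite channels are incompatible.

\begin{proposition}\label{pr:dichotomy}
Let $\eps\in(0,\frac12)$. At least one of the following statements is false.
\begin{enumerate}
\item[(A)] Every finite channel satisfies $\log M^*(\cW^n,\eps)\ge nC(\cW)-O(\sqrt n)$.
\item[(B)] Every finite channel with $C(\cW)=\chi(\cW)$ satisfies~\eqref{eq:tt}.
\end{enumerate}
\end{proposition}

Statement (B) assumes additivity only for tensor powers of the channel itself. Song and Fang~\cite{song26} ask whether additivity with every partner channel implies~\eqref{eq:tt}, and we do not settle that question.

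\section{Proofs: Delayed Superadditivity}\label{sec:delay}

This section proves Proposition~\ref{pr:delay}. We fix $\eta$ and $K$ and set $\lambda:=1/(8K)$. We then choose an integer $k$ with
\begin{align}
 \lambda^2\log\frac{\lambda^2k}{2e}\ge\frac{64}{\eta}, \label{eq:k}
\end{align}
and define
\begin{align}
 \Delta:=\lceil2k\log(2k)\rceil,\qquad d_1:=(2k)^\Delta,\qquad
 b:=\frac{2\Delta}k+2\log(2k),\qquad c:=\frac{\Delta\lambda^2}{16k}\log\frac{\lambda^2k}{2e}.
\end{align}
Then $b\ge1$ and $b+\log2\le4\Delta/k\le\eta c$. No attempt is made to optimize these constants.

\subsection{Elementary Channels}

A tuple $G=(G_1,\dots,G_k)$ of $D\times D$ matrices is \emph{admissible} if
\begin{align}
 \|G_a\|\le3\quad\textrm{and}\quad\tr(G_a^\dagger G_a)\ge\tfrac34D\qquad\textrm{for all }a\in[k].
\end{align}
For such a tuple, let $X_{aa'}:=G_a^\dagger G_{a'}-\delta_{aa'}\id$ and
\begin{align}
 \cG(\rho):=\sum_{a,a'}\tr(G_a\rho G_{a'}^\dagger)\,|a\rangle\!\langle a'|,\qquad
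 \cY(\rho):=\cG(\rho)-\tr(\rho)\,\id_k=\sum_{a,a'}\tr(\rho X_{a'a})\,|a\rangle\!\langle a'|.
\end{align}
The map $\cG$ is completely positive. For a $k\times k$ matrix $Y$, let $\cJ(Y):=Y\oplus\big(-\frac{\tr Y}k\,\id_k\big)$. This $2k\times2k$ matrix is traceless, and $\|\cJ(Y)\|_2^2\le2\|Y\|_2^2$. The \emph{elementary channel} of $G$ is
\begin{align}
 \cE_G(\rho):=\frac1{2k}\Big(\tr(\rho)\,\id_{2k}+\lambda\,\cJ\big(\cY(\rho)\big)\Big). \label{eq:elementary}
\end{align}
It preserves the trace. Up to the factor $\frac1{2k}$, its two diagonal blocks are
\begin{align}
 (1-\lambda)\tr(\rho)\,\id_k+\lambda\,\cG(\rho)
 \qquad\textrm{and}\qquad
 \tr\bigg(\rho\Big((1+\lambda)\id-\frac\lambda k\sum_aG_a^\dagger G_a\Big)\bigg)\,\id_k . \label{eq:blocks}
\end{align}
Both are completely positive for $0\le\lambda\le\frac18$, because $\sum_aG_a^\dagger G_a\le9k\,\id$.

For our value $\lambda=1/(8K)$, the channel $\cE_G$ applies the channel with parameter $\frac18$ with probability $1/K$ and otherwise outputs $\pi_{2k}$. It is thus $K$-extendible: hand the output of the former channel to one of $K$ receivers at random, and hand $\pi_{2k}$ to the others.

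The first lemma is the usual gain from a conjugate pair~\cite{hayden08,hastings09}. We write $\overline G$ for the entrywise conjugate tuple, which is again admissible, and $|\Omega\rangle:=D^{-1/2}\sum_x|x\rangle|x\rangle$.

\begin{lemma}\label{lm:pair}
For admissible $G$, the state $\omega=(\cE_G\otimes\cE_{\overline G})(|\Omega\rangle\!\langle\Omega|)$ satisfies $N(\omega)\ge2c/\Delta$.
\end{lemma}

\begin{proof}
Let $|\phi\rangle:=k^{-1/2}\sum_{a=1}^k|a\rangle|a\rangle$, supported on the first blocks of the two outputs. By~\eqref{eq:blocks}, the map $\cE_G-\frac\lambda{2k}(\cG\oplus0)$ is completely positive. Therefore
\begin{align}
 p:=\langle\phi|\omega|\phi\rangle
 \ge\frac{\lambda^2}{4k^3}\Big\|\sum_a(G_a\otimes\overline{G_a})|\Omega\rangle\Big\|^2
 \ge\frac{\lambda^2}{4k^3}\Big(\sum_a\frac{\tr(G_aG_a^\dagger)}D\Big)^2
 \ge\frac{\lambda^2}{8k},
\end{align}
where the second inequality follows by taking the inner product with $|\Omega\rangle$. In the maximally mixed state the same test succeeds with probability $q=1/(4k^2)$. By data processing,
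\begin{align}
 N(\omega)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge p\log\frac p{eq}.
\end{align}
The last expression increases with $p$ for $p\ge q$, and $\lambda^2/(8k)\ge q$ by~\eqref{eq:k}. It is thus at least $\frac{\lambda^2}{8k}\log\frac{\lambda^2k}{2e}=2c/\Delta$.
\end{proof}

The second lemma gives a condition under which no input has a large negentropy. It follows the approach of~\cite{collins22}.

\begin{definition}
Let $G^1,\dots,G^m$ be admissible tuples, possibly of different dimensions and possibly with repetitions, and let $X^i_{aa'}$ be the associated matrices. We call them a \emph{Haagerup sequence} if, for every nonempty $S\subseteq[m]$ and all complex coefficients $z_\alpha$ indexed by $\alpha=(a_i,a_i')_{i\in S}$,
\begin{align}
 \Big\|\sum_\alpha z_\alpha\bigotimes_{i\in S}X^i_{a_ia_i'}\Big\|\le10^{|S|}\Big(\sum_\alpha|z_\alpha|^2\Big)^{1/2}. \label{eq:haagerup}
\end{align}
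\end{definition}

\begin{lemma}\label{lm:small}
If $G^1,\dots,G^m$ is a Haagerup sequence, then every output $\omega$ of $\cE_{G^1}\otimes\dots\otimes\cE_{G^m}$ satisfies $N(\omega)\le2m/k$.
\end{lemma}

\begin{proof}
Let $\rho$ be the input, and let $Y_S:=(\bigotimes_{i\in S}\cY_i)(\rho_S)$. The entries of $Y_S$ are the expectation values of the operators $\bigotimes_{i\in S}X^i_{a_ia_i'}$. Taking their complex conjugates as coefficients in~\eqref{eq:haagerup} gives $\|Y_S\|_2^2\le10^{|S|}\|Y_S\|_2$, so $\|Y_S\|_2\le10^{|S|}$. Expanding~\eqref{eq:elementary}, we have
\begin{align}
 \omega=(2k)^{-m}\sum_{S\subseteq[m]}\lambda^{|S|}\,\cJ^{\otimes S}(Y_S)\otimes\id_{S^c}.
\end{align}
The terms are orthogonal in the Hilbert-Schmidt inner product, since the range of $\cJ$ is traceless. As a map between Hilbert-Schmidt spaces, $\cJ^{\otimes S}$ has norm at most $2^{|S|/2}$. Hence
\begin{align}
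 (2k)^m\tr\omega^2\le\sum_{S\subseteq[m]}\Big(\frac{\lambda^2\cdot2\cdot100}{2k}\Big)^{|S|}=\Big(1+\frac{100\lambda^2}k\Big)^m\le e^{2m/k}.
\end{align}
The claim follows from~\eqref{eq:purity}.
\end{proof}

\subsection{Channels from Graphs of Large Girth}

The sender may select the same channel at many uses, so we need~\eqref{eq:haagerup} for sequences with repetitions. This is supplied by the following lemma, which is proved in Appendix~\ref{app:gauss}. A \emph{Ginibre matrix} is a $D\times D$ matrix of independent, circularly symmetric complex Gaussian entries of variance $1/D$.

\begin{lemma}\label{lm:gauss}
Fix a finite set $A$ and integers $m,s\ge1$. Let $\{G_a\}_{a\in A}$ be independent $D\times D$ Ginibre matrices. For $\alpha=(a_i,a_i')_{i=1}^m\in A^{2m}$, put $X_\alpha:=\bigotimes_{i=1}^m(G_{a_i}^\dagger G_{a_i'}-\delta_{a_ia_i'}\id)$. With probability tending to one as $D\to\infty$, the inequality
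\begin{align}
 \Big\|\sum_\alpha Z_\alpha\otimes X_\alpha\Big\|\le10^m\Big(\sum_\alpha\|Z_\alpha\|^2\Big)^{1/2}
\end{align}
holds simultaneously for all families of $s\times s$ matrices $Z_\alpha$.
\end{lemma}

For each $j\ge1$, let $\Gamma_j$ be a finite simple $\Delta$-regular graph with no cycle of length at most $j$. Such graphs exist by a theorem of Erd\H os and Sachs~\cite{erdos63}. We regard the $\Gamma_j$ as disjoint and orient their edges arbitrarily. A \emph{half-edge} is a pair $h=(v,e)$ in which $v$ is an end of the edge $e$. A sequence of half-edges, possibly with repetitions, is \emph{one-sided} if no edge has both of its halves in the sequence.

We assign a tuple $G^e$ of $k$ matrices of size $D_j\times D_j$ to each edge $e$ of $\Gamma_j$. For $h=(v,e)$ we put $G^h:=G^e$ if $v$ is the tail of $e$, and $G^h:=\overline{G^e}$ if $v$ is its head. The choices are made successively for $j=1,2,\dots$. With $s_j:=\max\{1,D_1,\dots,D_{j-1}\}^{\Delta j}$, we require the following.
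\begin{enumerate}
\item[(i)] Every tuple $G^e$ is admissible.
\item[(ii)] For every one-sided sequence $h_1,\dots,h_m$ in $\Gamma_j$ with $1\le m\le\Delta j$, and all square matrices $Z_\alpha$ of a common size at most $s_j$,
\begin{align}
 \Big\|\sum_\alpha Z_\alpha\otimes\bigotimes_{i=1}^mX^{h_i}_{a_ia_i'}\Big\|\le10^m\Big(\sum_\alpha\|Z_\alpha\|^2\Big)^{1/2}.
\end{align}
\end{enumerate}

To see that this is possible, take all matrices $G^e_a$ to be independent Ginibre matrices and let $D_j\to\infty$. Requirement (i) holds with probability tending to one, by~\eqref{eq:norm} below and the law of large numbers. The distinct half-edges in a one-sided sequence lie on distinct edges, and complex conjugation preserves the Ginibre distribution. Their matrices are therefore independent Ginibre matrices. Lemma~\ref{lm:gauss}, with $s=s_j$ and $A$ the set of pairs $(h_i,a)$, now gives (ii) for this sequence with probability tending to one. There are finitely many sequences, so a suitable choice exists.

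\begin{lemma}\label{lm:joint}
Let $h_1,\dots,h_m$ be a one-sided sequence in $\bigcup_{j\ge n}\Gamma_j$ with $m\le\Delta n$. Then $G^{h_1},\dots,G^{h_m}$ is a Haagerup sequence.
\end{lemma}

\begin{proof}
Subsequences satisfy the same hypothesis, so it suffices to prove~\eqref{eq:haagerup} for $S=[m]$. We use induction on the number of graphs that occur, the empty sequence being trivial.

Let $j\ge n$ be the largest index that occurs, and suppose $m'$ of the half-edges lie in $\Gamma_j$. Split $\alpha=(\beta,\gamma)$, where $\gamma$ collects the indices of these $m'$ factors. The operator in~\eqref{eq:haagerup} then has the form $\sum_\gamma Z_\gamma\otimes X_\gamma$. Here $Z_\gamma$ acts on the other $m-m'\le\Delta j$ factors, so its size is at most $s_j$. By the induction hypothesis, $\|Z_\gamma\|^2\le100^{m-m'}\sum_\beta|z_{\beta\gamma}|^2$. Requirement (ii) now gives the claim.
\end{proof}

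For a vertex $v$, order its $\Delta$ edges arbitrarily and define
\begin{align}
 \cV_v:=\bigotimes_{e\ni v}\cE_{G^{(v,e)}},\qquad\fV_j:=\{\cV_v: v\textrm{ is a vertex of }\Gamma_j\}.
\end{align}
These channels are finite and $K$-extendible, and their output dimension is $d_1$.

\subsection{Proof of Proposition~\ref{pr:delay}}

\begin{proof}
We first consider long blocks. Let $n$ be the number of vertices of $\Gamma_j$. Use each vertex once, and prepare $|\Omega\rangle$ on the two halves of each edge. The output is a tensor product over the $n\Delta/2$ edges. By Lemma~\ref{lm:pair} its negentropy is at least $nc$, so $F(\fV_j)\ge c$.

We now consider short blocks. Let $v_1,\dots,v_n$ be vertices of $\bigcup_{j\ge n}\Gamma_j$, not necessarily distinct, and let $\omega$ be any output of $\cV_{v_1}\otimes\dots\otimes\cV_{v_n}$. The subgraph induced by these vertices has at most $n$ vertices and no cycle of length at most $n$. It is therefore a forest, and we choose a root in each of its trees.

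At every use $i$ for which $v_i$ is not a root, discard the output of the elementary channel on the edge from $v_i$ to its parent. This removes at most $n$ systems of dimension $2k$. The remaining half-edges form a one-sided sequence. Indeed, an edge with both ends among the $v_i$ belongs to the forest, and its half at the child has been discarded at every use of the child.

At most $\Delta n$ half-edges remain. By Lemmas~\ref{lm:joint} and~\ref{lm:small}, their joint output has negentropy at most $2\Delta n/k$. Finally,~\eqref{eq:discard} yields
\begin{align}
 N(\omega)\le\frac{2\Delta n}k+2n\log(2k)=nb.
\end{align}
This proves~\eqref{eq:delay}.
\end{proof}

\section{Proofs: Slow Convergence}\label{sec:slow}

We first prove the coding converse. We then construct the channel of Theorem~\ref{th:main} and bound its Holevo information. The statements about finite channels are proved last.

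\subsection{Proof of Proposition~\ref{pr:converse}}

Following~\cite{beigi26}, we pass to a top eigenvector and approximate the projector onto the Stinespring image by a polynomial of low degree.

\begin{proof}
Set $s:=1-\eps$, and consider a code of size $M$ with output states $\omega_m$ and measurement $\{Q_m\}$. Since $\sum_m\tr Q_m=d^n$, the average over $m$ of
\begin{align}
 \tr(Q_m\omega_m)-\frac{sM}{2d^n}\tr Q_m
\end{align}
is at least $s/2$. Hence some $m$ satisfies both $\tr(Q_m\omega_m)\ge s/2$ and $\tr Q_m\le2d^n/(sM)$. Let $P$ be the spectral projector of $Q_m$ for the eigenvalues that are at least $s/4$. Then
\begin{align}
 \tr(P\omega_m)\ge\frac s4\qquad\textrm{and}\qquad\tr P\le\frac{8d^n}{s^2M}. \label{eq:rank}
\end{align}
The state $\omega_m$ is a mixture as in the proof of Lemma~\ref{lm:sum}. After conjugating $P$ by a unitary, we thus find $\cV_1,\dots,\cV_n\in\fF$ such that some output of $\cV_1\otimes\dots\otimes\cV_n$ passes the test $P$ with probability at least $s/4$.

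Let $\Pi_i$ project onto the range of a Stinespring isometry of $\cV_i$ in $B_i\otimes E_i$, where $B_i=\mathbb C^d$, and let $\Pi:=\bigotimes_i\Pi_i$. The largest eigenvalue $\mu$ of $\Pi P\Pi$ is at least $s/4$. A corresponding unit eigenvector $\psi$ lies in the range of $\Pi$ and satisfies
\begin{align}
 \psi=\mu^{-1}\Pi P\psi,\qquad\|P\psi\|^2=\mu .
\end{align}
Its marginal $\psi_B$ is an output of $\cV_1\otimes\dots\otimes\cV_n$, so $N(\psi_B)\le F_n(\fF)$.

The operator $R:=\sum_i(\id-\Pi_i)$ has spectrum in $\{0,\dots,n\}$, and $\Pi$ projects onto its kernel. Let $\ell:=\lceil\sqrt n\log n\rceil$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
\begin{align}
 g(x):=T_\ell\Big(\frac{n+1-2x}{n-1}\Big)\Big/T_\ell\Big(\frac{n+1}{n-1}\Big).
\end{align}
The denominator is at least $\frac12\big(\frac{\sqrt n+1}{\sqrt n-1}\big)^\ell\ge\frac12e^{2\ell/\sqrt n}\ge\frac12n^2$. Thus $g(0)=1$ and $|g|\le2/n^2$ on $[1,n]$. It follows that $\|g(R)-\Pi\|\le2/n^2$, and
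\begin{align}
 \big\|\psi-\mu^{-1}g(R)P\psi\big\|^2\le\frac4{\mu n^4}\le\frac{16}{sn^4}. \label{eq:approx}
\end{align}

Let $S\subseteq B^n$ be spanned by the images of the range of $P$ under all products of $\ell$ single-site Weyl unitaries, the identity included. Then $\dim S\le(nd^2)^\ell\tr P$. The operator $g(R)$ is a sum of terms that each act on at most $\ell$ of the pairs $B_iE_i$, so $g(R)P\psi\in S\otimes E^n$. By~\eqref{eq:approx}, the weight of $\psi_B$ outside $S$ is at most $16/(sn^4)$. Pinching with respect to $S$ does not decrease the entropy, whence
\begin{align}
 H(\psi_B)\le\log2+\log\dim S+\frac{16\log d}{sn^3}.
\end{align}
Together with~\eqref{eq:rank}, this gives
\begin{align}
 \log M\le F_n(\fF)+\ell\log(nd^2)+\log\frac{16}{s^2}+\frac{16\log d}{sn^3}.
\end{align}
The last three terms are at most $\kappa\sqrt n\log^2n$ for a constant $\kappa=\kappa(d,\eps)$.
\end{proof}

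\subsection{An Appropriate Choice of Penalties}

Take $d_1$, $b$, $c$ and the families $\fV_j$ from Proposition~\ref{pr:delay}, and set $d:=2d_1$. For $t\in[0,\frac12]$, let $\tau_t$ be a qubit state with $H(\tau_t)=t$. We define the families
\begin{align}
 \fT_J^t:=\Big\{\rho\mapsto\cV(\rho)\otimes\tau_t\ \Big|\ \cV\in\bigcup_{j\ge J}\fV_j\Big\},
\end{align}
whose output dimension is $d$. The extra qubit adds exactly $\log2-t$ to the negentropy at each use, so $t$ acts as a penalty. For $l\ge1$ we also fix the numbers
\begin{align}
 \xi_l:=\frac{c-b}{4^{l+1}\log d},\qquad\gamma_l:=\frac{c-b}{2+2^{l+3}\log d}.
\end{align}

We construct integers $J_1<J_2<\dots$ and families $\fU_l$ recursively, starting from $J_0:=0$ and $\fU_0:=\emptyset$. Given $\fU_{l-1}$, the quantity $F(\fU_{l-1}\cup\fT_J^0)$ is non-increasing in $J$. Denote its limit by
\begin{align}
 L_{l-1}:=\lim_{J\to\infty}F(\fU_{l-1}\cup\fT_J^0).
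\end{align}
Choose $J_l>J_{l-1}$ so large that
\begin{align}
 F(\fU_{l-1}\cup\fT^0_{J_l})&\le L_{l-1}+\xi_l,\qquad\textrm{and} \label{eq:choice1}\\
 \delta_n\log d&\le\gamma_l\qquad\textrm{for all }n>J_l. \label{eq:choice2}
\end{align}
Then put $\fU_l:=\fU_{l-1}\cup\fT_{J_l}^{2^{-l}}$. We say that the channels added at this step have \emph{level} $l$. Finally, let
\begin{align}
 \fU:=\bigcup_{l\ge1}\fU_l,\qquad\cW:=\cW_{\fU},\qquad C:=C(\cW)=F(\fU).
\end{align}
The channel $\cW$ is $K$-extendible and has output dimension $d$. In particular $C\le\log d$. We do not know the values of $C$ and $L_l$, but the following comparison is all we need.

\begin{lemma}\label{lm:lower}
We have $C\ge L_l$ for every $l\ge0$. Moreover, $C\ge c+\log2$.
\end{lemma}

\begin{proof}
For $r>l$, the family $\fU$ contains $\fU_l\cup\fT_{J_r}^{2^{-r}}$. Replacing $\tau_0$ by $\tau_{2^{-r}}$ lowers the negentropy by $2^{-r}$ at each affected use. Hence
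\begin{align}
 C\ge F(\fU_l\cup\fT_{J_r}^0)-2^{-r}\ge L_l-2^{-r}.
\end{align}
Letting $r\to\infty$ gives the first claim. The second follows because $L_0\ge c+\log2$ by~\eqref{eq:delay}.
\end{proof}

The next lemma shows that a nearly optimal input can make only little use of the low levels.

\begin{lemma}\label{lm:escape}
Let $\omega$ be an output of a tensor product of $n$ channels from $\fU$, and write $N(\omega)=n(C-t)$, so that $t\ge0$. Let $x_l$ be the fraction of the $n$ channels that have level $l$. Then
\begin{align}
 x_l\le2^l(t+\xi_l)\qquad\textrm{for all }l\ge1.
\end{align}
\end{lemma}

\begin{proof}
Keep the input fixed, and remove the penalty from every channel of level at least $l$. These channels become members of $\fT^0_{J_l}$, while the others belong to $\fU_{l-1}$. The negentropy increases by at least $n2^{-l}x_l$. By~\eqref{eq:choice1} and Lemma~\ref{lm:lower},
\begin{align}
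 C-t+2^{-l}x_l\le F(\fU_{l-1}\cup\fT^0_{J_l})\le L_{l-1}+\xi_l\le C+\xi_l .
\end{align}
Rearranging gives the claim.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{th:main}}\label{sec:together}

\begin{proof}
Lemma~\ref{lm:lower} gives $C\ge1$. Fix $n$, and let $r\ge0$ be determined by $J_r<n\le J_{r+1}$. Let $\omega$, $t$ and $x_l$ be as in Lemma~\ref{lm:escape}.

The channels of level larger than $r$ are built from families $\fV_j$ with $j\ge J_{r+1}\ge n$. By~\eqref{eq:delay}, the joint state of their $d_1$-dimensional outputs has negentropy at most $nb$. The $n$ extra qubits contribute at most $n\log2$. Treating the remaining outputs with~\eqref{eq:discard}, we obtain
\begin{align}
 C-t\le b+\log2+2\log d\sum_{l=1}^rx_l . \label{eq:short}
\end{align}
We distinguish two cases.

\paragraph*{(a) $r=0$:}
The sum is empty, so $C-t\le b+\log2\le\eta c\le(1-\delta_n)C$.

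\paragraph*{(b) $r\ge1$:}
We insert Lemma~\ref{lm:escape} into~\eqref{eq:short} and use $C\ge c+\log2$. Since $\sum_{l\ge1}2^l\xi_l=(c-b)/(4\log d)$, we find
\begin{align}
 c-b\le t+2^{r+2}\,t\log d+\frac{c-b}2 .
\end{align}
This says that $t\ge\gamma_r$. As $n>J_r$, condition~\eqref{eq:choice2} gives $t\ge\delta_n\log d\ge\delta_nC$.

\medskip
In both cases $N(\omega)\le(1-\delta_n)nC$. Taking the supremum over $\omega$ and applying Lemma~\ref{lm:sum} proves~\eqref{eq:main1}. Proposition~\ref{pr:converse} then yields~\eqref{eq:main2}.
\end{proof}

It remains to justify Remark~\ref{rk:image}. We may assume that $\delta_n$ is non-increasing, since we can replace it by $\sup_{m\ge n}\delta_m$. Add to $\fU$ countably many constant channels whose outputs are dense in the ball $\{\omega:N(\omega)\le b+\log2\}$. For the enlarged family, $F_n$ is at most
\begin{align}
 \max_{0\le m\le n}\big\{F_m(\fU)+(n-m)(b+\log2)\big\}\le(1-\delta_n)\,nC,
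\end{align}
where $F_0:=0$. The capacity is thus unchanged and Theorem~\ref{th:main} still holds. Case (a) with $n=1$ shows that all other outputs of a single use lie in the ball, so the closure of the image is exactly this ball.

\subsection{Proofs for Finite Channels}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Let $\cW$ be the covariant sum of the finite family $\{\cV(\cdot)\otimes\tau_0:\cV\in\fV_{n_0}\}$. By Lemma~\ref{lm:sum} and Proposition~\ref{pr:delay}, we have $C(\cW)\ge c+\log2$. For $n\le n_0$ they also give $\chi(\cW^n)\le n(b+\log2)\le\eta\,n\,C(\cW)$. Proposition~\ref{pr:converse} gives the bound on $M^*$.
\end{proof}

For the last proof we recall how the dispersion in~\eqref{eq:tt} is defined~\cite[Sec.~III]{tt15}. There is a unique state $\sigma$, the divergence center, such that $D(\omega\|\sigma)\le\chi(\cW)$ for all outputs $\omega$. The outputs that attain equality are called peripheral. The dispersion is an average of the relative entropy variance $V(\omega\|\sigma)$ over peripheral outputs.

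\begin{proof}[Proof of Proposition~\ref{pr:dichotomy}]
Assume (A). Let $\cW$ be the channel constructed in the preceding proof for $n_0=1$, so that $\chi(\cW)<C:=C(\cW)\le\log d$. There is a constant $a$ with $\log M^*(\cW^n,\eps)\ge nC-a\sqrt n$ for all large $n$.

For an integer $L$, put $r:=dL$ and $\tau:=(1-p)\pi_r+p|0\rangle\!\langle0|$, where $p$ is chosen so that $N(\tau)=C$. Convexity gives $p\ge C/\log r$. Keeping only the contribution of the largest eigenvalue of $\tau$, we have for large $L$ that
\begin{align}
 V(\tau\|\pi_r)\ge p\big(\log(pr)-C\big)^2 .
\end{align}
The right-hand side tends to infinity with $L$.

Let $\cW'$ be the covariant sum of $\cW(\cdot)\otimes\pi_L$ and the constant channel with output $\tau$. By Lemma~\ref{lm:sum},
\begin{align}
 \chi(\cW'^{\,n})=\max_{0\le m\le n}\big\{\chi(\cW^m)+(n-m)C\big\}=nC .
\end{align}
Thus $C(\cW')=\chi(\cW')=C$, and the divergence center is $\pi_r$. Since $\chi(\cW)<C$ and $N$ is strictly convex, the only peripheral outputs are the Weyl conjugates of $\tau$. Hence $V_\eps(\cW')=V(\tau\|\pi_r)$.

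On the other hand, $\cW'$ can simulate $\cW$, so $\log M^*(\cW'^{\,n},\eps)\ge nC-a\sqrt n$ for large $n$. If $L$ is large enough, then $\sqrt{V_\eps(\cW')}\,\Phi^{-1}(\eps)<-a$. The channel $\cW'$ then violates~\eqref{eq:tt}, and (B) is false.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:gauss}}\label{app:gauss}

We use two standard facts. First, a real $D\times D$ matrix with independent centered Gaussian entries of variance $1/D$ has norm exceeding $2+t$ with probability at most $e^{-Dt^2/2}$~\cite[Thm.~II.13]{davidson01}. Applying this to the real and imaginary parts of a Ginibre matrix $G$ gives, with an absolute constant $c_0$,
\begin{align}
 \lim_{D\to\infty}\Pr\big[\|G\|>3\big]=0
 \qquad\textrm{and}\qquad
 \big(\Exp\|G\|^r\big)^{1/r}\le2\sqrt2+c_0\sqrt{r/D}\quad\textrm{for }r\ge1. \label{eq:norm}
\end{align}

Second, we use Wick products~\cite[Ch.~3]{janson97}. The Wick product of a monomial in centered, jointly Gaussian variables is a sum over all partial pairings of its factors. In each term, every pair is replaced by minus its expectation and the unpaired factors are kept. The expectation of a product of ordinary monomials is the sum, over all complete pairings, of the products of the pair expectations. For a product of Wick products the same formula holds, but only pairings with no pair inside a single Wick product are counted. In our setting, only pairs of an entry and its complex conjugate have nonzero expectation.

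\begin{proof}
The proof has three steps.

\paragraph*{Step 1: Reduction to Wick products.}
Define a matrix $\widehat X_\alpha$ on $(\mathbb C^D)^{\otimes m}$ by its entries
\begin{align}
 \langle u|\widehat X_\alpha|v\rangle:=\sum_{x\in[D]^m}\ {:}\prod_{i=1}^m\overline{(G_{a_i})_{x_iu_i}}\,(G_{a_i'})_{x_iv_i}{:}\ ,
\end{align}
where the colons denote the Wick product. We claim that $\|\widehat X_\alpha-X_\alpha\|=O(1/D)$ on the event that all $\|G_a\|\le3$, with a constant that depends only on $m$.

Represent a partial pairing by a directed graph on $[m]$. Draw an arc $i\to j$ if the unconjugated factor at position $i$ is paired with the conjugated factor at position $j$. This pair has expectation
\begin{align}
 D^{-1}\,\delta_{a_i'a_j}\,\delta_{x_ix_j}\,\delta_{v_iu_j}.
\end{align}
All in-degrees and out-degrees are at most one, so the components of the graph are paths and cycles. Up to sign, the term of the pairing is a tensor product over the components.
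\begin{itemize}
\item A path $i_1\to\dots\to i_t$ contributes either zero or $D^{1-t}$ times the product of $G_{a_{i_1}}^\dagger G_{a'_{i_t}}\otimes\id$ and a cyclic permutation of its $t$ tensor factors.
\item A cycle on $t$ vertices contributes either zero or $D^{1-t}$ times a cyclic permutation. Here the $t$ arcs give $D^{-t}$, and the sum over their common index $x$ gives $D$.
\end{itemize}
An isolated vertex $i$ contributes $G_{a_i}^\dagger G_{a_i'}$, and a loop at $i$ contributes $-\delta_{a_ia_i'}\id$, including its sign. The pairings in which every component has one vertex therefore sum to $X_\alpha$. Each of the finitely many other terms has norm at most $9^m/D$, which proves the claim.

\paragraph*{Step 2: Moments for fixed coefficients.}
Fix matrices $Z_\alpha$ with $\sum_\alpha\|Z_\alpha\|^2\le1$, and let $Y:=\sum_\alpha Z_\alpha\otimes\widehat X_\alpha$. The adjoint of $\widehat X_\alpha$ is a matrix of the same form, with $a_i$ and $a_i'$ interchanged. A product of $2p$ such matrices thus involves $2pm$ unconjugated and $2pm$ conjugated Gaussian factors.

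Let $\mathcal P$ be the set of complete pairings of the former with the latter. Let $\mathcal P'\subseteq\mathcal P$ consist of the pairings that never join two factors of the same matrix $\widehat X$. Then
\begin{align}
 \Exp\tr\big(\widehat X_{\alpha_1}^\dagger\widehat X_{\alpha_2}\cdots\widehat X_{\alpha_{2p-1}}^\dagger\widehat X_{\alpha_{2p}}\big)
 =\sum_{\sigma\in\mathcal P'}w(\sigma)\,\mathbf 1_\sigma(\alpha_1,\dots,\alpha_{2p}).
\end{align}
Here $\mathbf 1_\sigma$ equals one if all paired factors carry equal letters from $A$, and zero otherwise. The weight $w(\sigma)>0$ is the power of $D$ obtained by summing over the matrix indices. It does not depend on the letters.

For each $\sigma\in\mathcal P'$ we have
\begin{align}
 \sum_{\alpha_1,\dots,\alpha_{2p}}\mathbf 1_\sigma(\alpha_1,\dots,\alpha_{2p})\prod_{t=1}^{2p}\|Z_{\alpha_t}\|\le1. \label{eq:network}
\end{align}
Indeed, the left-hand side is a complete contraction of $2p$ copies of the tensor $(\|Z_\alpha\|)_\alpha$, whose Euclidean norm is at most one. Each summation index joins two different copies. By the Cauchy-Schwarz inequality, contracting two tensors along all their shared indices gives a tensor whose norm is at most the product of their norms. After such a step each remaining index still joins two different tensors, so we can iterate to obtain~\eqref{eq:network}.

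The trace of a product of $s\times s$ matrices is bounded in modulus by $s$ times the product of their norms. Consequently,
\begin{align}
 \Exp\|Y\|^{2p}\le\Exp\tr(Y^\dagger Y)^p\le s\sum_{\sigma\in\mathcal P}w(\sigma)
 =s\,\Exp\tr\Big(\big((G^\dagger G)^{\otimes m}\big)^{2p}\Big)\le s\,D^m\,\Exp\|G\|^{4pm}.
\end{align}
The equality is the pairing formula for ordinary monomials in a single Ginibre matrix $G$. Now choose $p=\lceil\log^2D\rceil$. By~\eqref{eq:norm}, we get $(\Exp\|Y\|^{2p})^{1/2p}\le8^m+o(1)$. Since $p\to\infty$, Markov's inequality shows that $\Pr[\|Y\|>8.5^m]\to0$.

\paragraph*{Step 3: Uniformity in the coefficients.}
The families $(Z_\alpha)$ form a finite-dimensional space with norm $(\sum_\alpha\|Z_\alpha\|^2)^{1/2}$, and this space does not depend on $D$. Fix a finite $\frac1{10}$-net of its unit ball. By Step 2, with probability tending to one we have $\|Y\|\le8.5^m$ at every point of the net. The map $(Z_\alpha)\mapsto Y$ is linear, so its norm is then at most $8.5^m/0.9<10^m$. By Step 1 and~\eqref{eq:norm}, with probability tending to one, replacing $\widehat X_\alpha$ by $X_\alpha$ changes this norm by $O(1/D)$. This proves the lemma.
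\end{proof}

\end{document}
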